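\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\diam}{diam}

\title{\LARGE \bf
On the Stability of Noisy Swarm Consensus\\ in a Convex Body: A One-Step Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A finite swarm in a compact convex region with nonempty interior moves by averaging over a vision radius $R$ and adding i.i.d.\ noise. Fricke, Rogers, and Garg stated that, if the noise has full support on an open neighborhood of the origin of diameter less than $R/2$, then almost surely all agents eventually remain within sight of one another. We give a short, self-contained proof. It holds in every dimension, for every boundary rule that leaves feasible moves unchanged and keeps corrected moves within the noise bound. Earlier proofs of such results steer the swarm through many steps and estimate the probability of the whole maneuver. Here one step, taken at one limit point, shows that the lower limit $\ell$ of the swarm's radius satisfies $\ell\leq(1-\varepsilon)\ell$. No rate of convergence is claimed.
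\end{abstract}

\section{Introduction}
A swarm can organize itself even though each member reacts only to those nearby. Reynolds (1987) \cite{Reynolds} demonstrated this in simulated flocks. One of the simplest local rules, studied by Hegselmann and Krause \cite{HK}, moves each agent to the average position of the agents it can see. Under this rule the swarm may freeze into separate clusters. Fricke, Rogers, and Garg (2010) \cite[Theorem~1]{FRG} stated that in a compact convex planar region a small random perturbation, not necessarily symmetric, brings the swarm into lasting \emph{agreement}: from some time on, every agent sees every other.

That agreement persists is immediate, so the work lies in showing that it is reached. The argument of \cite{FRG} leaves two points open. Its lemma asserts a uniform lower bound on the probability that an agent lies in a given open set, but the proof only addresses the possibility that this probability is zero. The theorem then passes from bounds for single agents to an event involving all of them, although the agents are dependent.

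Related results have been obtained by \emph{steering}. Gordon, Wagner, and Bruckstein \cite{Gordon} used repeated favorable moves to gather robots under a different randomized rule. For noisy averaging on an interval, Su, Chen, and Hong \cite{SCH} push the two halves of the swarm together over a prescribed number of steps. Chen, Su, Ding, and Hong \cite{CSDH} treat the interval by robust reachability of a control system, assuming a noise density bounded below. The closest work is that of Su, Jiang, Yu, and Chen \cite[Section~3.1]{SJYC}, who consider a cube of any dimension, with zero-mean noise and projection at the boundary. Unconfined swarms pose a different problem, for which see \cite{SGCC, SJYC}.

The bounded-space proofs in \cite{SCH, CSDH, SJYC} have four parts. They design a maneuver that tolerates errors, bound its duration, bound its probability from below uniformly over initial states, and repeat the attempt in successive blocks of time. The proof below needs no maneuver, time horizon, or uniform bound. It asks how tightly the swarm gathers infinitely often, and observes that one further step would improve on any positive answer.

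The ingredients have precedents. Proposition~\ref{prop:stay} is from \cite{FRG}. The geometric idea, that averaging does not increase the swarm's distance from a center while noise can reduce it, appears in \cite{SCH, SJYC}. Lemma~\ref{lem:limit} is an elementary instance of L\'evy's conditional Borel--Cantelli principle \cite{Williams}, and the study of randomly perturbed orbits through their limit points is classical; compare Ruelle \cite{Ruelle} and Ara\'ujo \cite{Araujo}. The contribution is the extremal argument that takes the place of steering. Both auxiliary statements are proved here in full.

\section{Graph Representation}
Let $D\subset\mathbb{R}^d$ be compact and convex with nonempty interior. Agents $1,\dots,N$ have positions $x_i(t)\in D$ at times $t=0,1,\dots$, and the initial positions are arbitrary. (In \cite{FRG}, $d=2$ and the initial positions are uniform on $D$.) For a vision radius $R>0$, the graph $\G(t)$ has neighbor sets
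\[
\N_i(t)=\{j:\|x_i(t)-x_j(t)\|<R\},
\]
and agent $i$ computes the average
\[
c_i(t)=|\N_i(t)|^{-1}\sum_{j\in\N_i(t)}x_j(t)\in D.
\]

The noise vectors $\omega_i^t$ are i.i.d.\ and \emph{supported on} an open set $U$ containing the origin. As in the proof in \cite{FRG}, this means that they take values in $U$ and that each nonempty open subset of $U$ has positive probability. Thus $U\subset S$, where $S$ is the set of points all of whose neighborhoods have positive probability. The noise at time $t$ is independent of the history, meaning the positions and graphs up to time $t$ together with all earlier noise. Absolute continuity, also assumed in \cite{FRG}, is not needed for the theorem.

The dynamics are
\begin{equation}\label{eq:dynamics}
x_i(t+1)=c_i(t)+\omega_i^t\quad\text{if this point lies in }D.
\end{equation}
The agents of \cite{FRG} are required to stay in $D$, but no rule is given for a step that would leave it. We therefore allow any boundary rule for which
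\begin{equation}\label{eq:wall}
x_i(t+1)\in D,\qquad \|x_i(t+1)-c_i(t)\|\leq\diam(U).
\end{equation}
The moves in Eq.~(\ref{eq:dynamics}) satisfy this bound because $0\in U$. So does a move corrected by projecting onto $D$, by stopping the perturbation at the boundary, by canceling it, or by redrawing it until it is feasible.

We write $X(t)$, $C(t)$, and $\omega^t$ for the collective vectors of positions, averages, and noise in $\mathbb{R}^{Nd}$, and use the norm $\|X\|_*=\max_i\|x_i\|$. Wherever the origin is placed, the triangle inequality gives
\begin{equation}\label{eq:average}
\|C(t)\|_*\leq\|X(t)\|_*.
\end{equation}
A \emph{limit point} of a sequence is the limit of a subsequence.

\section{Proof of Consensus Stability}
We first check that agreement persists.

\begin{prop}\label{prop:stay}
If $\diam(U)<R/2$ and $\G(t)$ is complete, then $\G(t+1)$ is complete.
\end{prop}
\begin{proof}
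All the $c_i(t)$ are the same point, and by Eq.~(\ref{eq:wall}) each $x_i(t+1)$ is at distance less than $R/2$ from it.
\end{proof}

Next, a state that is approached infinitely often is exposed to every possible perturbation.

\begin{lemma}\label{lem:limit}
Almost surely, for every limit point $C$ of the sequence $C(t)$ and every $W\in S^N$, the point $C+W$ is a limit point of the sequence $C(t)+\omega^t$.
\end{lemma}
\begin{proof}
Fix a time $s$ and open boxes $A,B\subset\mathbb{R}^{Nd}$ with rational corners such that $p=P(\omega^0\in B)>0$. Call $t$ a \emph{hit} if $C(t)\in A$ and $\omega^t\in B$. For $t\geq s$, let $F_t$ be the event that $C(t)\in A$ and there is no hit in $[s,t)$. This event is independent of $\omega^t$, so
\[
p\sum_{t\geq s}P(F_t)=\sum_{t\geq s}P(t\text{ is the first hit}\geq s)\leq1.
\]
Hence, almost surely, only finitely many $F_t$ occur, and so infinitely many visits to $A$ force a hit at or after time $s$.

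Almost surely this holds for all of the countably many triples $(s,A,B)$ at once. Given $C$ and $W$, let $s\to\infty$ and let $A\ni C$ and $B\ni W$ shrink to these points; here $p>0$ because $W\in S^N$. Along the resulting hits, $C(t)+\omega^t\to C+W$.
\end{proof}

\begin{thm}\label{thm:main}
For the swarm of Section II, suppose that $\diam(U)<R/2$. Then there is an almost surely finite random time $\tau$ such that
\[
P\Big(\max_{i,j}\|x_i(s)-x_j(s)\|<R\ \text{ for all }s\geq\tau\Big)=1.
\]
\end{thm}
\begin{proof}
Translate $D$ and the agents so that $0$ is interior to $D$. Fix an outcome for which Lemma~\ref{lem:limit} holds, and set
\[
\ell=\liminf_{t\to\infty}\|X(t)\|_*<\infty.
\]
By Eq.~(\ref{eq:average}) and compactness, $C(t)$ has a limit point $C\in D^N$ with $\|C\|_*\leq\ell$. Choose $\varepsilon\in(0,1)$ so small that $-\varepsilon C\in U^N$. By the lemma, $(1-\varepsilon)C$ is a limit point of $C(t)+\omega^t$. This point is interior to $D^N$, since convexity gives $(1-\varepsilon)C+\varepsilon D^N\subset D^N$. By Eq.~(\ref{eq:dynamics}) it is therefore also a limit point of $X(t+1)$. Thus
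\[
\ell\leq(1-\varepsilon)\|C\|_*\leq(1-\varepsilon)\ell,
\]
and $\ell=0$. The first time $\tau$ with $\|X(\tau)\|_*<R/2$ is therefore finite. The graph $\G(\tau)$ is complete, and by Proposition~\ref{prop:stay} so is every later graph.
\end{proof}

\subsection{Discussion}
The point $C$ and the number $\varepsilon$ may depend on the outcome, since the lemma covers all pairs $(C,W)$ simultaneously. This is why no uniform estimate is required, and why the noise needs no symmetry, zero mean, or lower bound on a density. The averaging map is discontinuous wherever an edge appears or disappears. Taking the limit point \emph{after} averaging makes this irrelevant. The steering proofs do give something that this one does not, namely tail bounds on the time to agreement in their settings. The theorem of \cite{FRG} asserts no such bound.

One might weaken ``supported on $U$'' to mean only that the noise takes values in $U$. For a general boundary rule the conclusion then fails. Take two agents in a large square, cancel infeasible perturbations, and let the noise always have a downward component greater than some $a>0$. If the agents start out of sight of each other and within $a$ of the bottom edge, they never move. For projection, however, the same method handles even this weaker hypothesis. The following supplement is not used in Theorem~\ref{thm:main}.

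\begin{prop}
Let the boundary rule be the nearest-point projection $\Pi$ onto $D$, and let the noise be absolutely continuous. Then Theorem~\ref{thm:main} holds without the assumption $U\subset S$.
\end{prop}
\begin{proof}
The function $h(v)=\max_{x\in D}\langle v,x\rangle$ is Lipschitz, and hence differentiable almost everywhere by Rademacher's theorem. Since $S$ has positive Lebesgue measure, $h$ is differentiable at some $v\in S$. Any maximizer $z$ for this $v$ equals $\nabla h(v)$, because $h-\langle\cdot,z\rangle$ has a minimum at $v$. Place the origin at this unique maximizer, so that $\langle v,y\rangle<0$ for $y\in D\setminus\{0\}$.

If $y=\Pi(c+v)\neq0$, the projection inequality $\langle c+v-y,0-y\rangle\leq0$ gives
\[
\|y\|^2\leq\langle c+v,y\rangle<\|c\|\,\|y\|,
\]
so $\|y\|<\|c\|$. Take $\ell$ and $C=(c_1,\dots,c_N)$ as before, relative to the new origin. By Lemma~\ref{lem:limit}, whose proof does not use $U\subset S$, and continuity of $\Pi$, the point $(\Pi(c_i+v))_{i=1}^N$ is a limit point of $X(t)$. If $\ell>0$, its norm is less than $\ell$, which is impossible. Hence $\ell=0$, and Proposition~\ref{prop:stay} applies.
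\end{proof}

\section{Probabilistic Connectivity}
Fricke, Rogers, and Garg also consider links that form at random, with a probability that decreases with range. The proof that $\ell=0$ in Theorem~\ref{thm:main} uses neither $R$ nor the way in which neighbors are selected. It only needs each $c_i(t)$ to be an average of current positions, with $\omega^t$ independent of the history.

Keep the other assumptions of Section II, then, and let the $\N_i(t)$ be arbitrary nonempty random sets. For each interior point $z$ of $D$, the same proof gives
\[
\liminf_{t\to\infty}\,\max_i\|x_i(t)-z\|=0\quad\text{almost surely}.
\]
The whole swarm thus returns infinitely often to every neighborhood of $z$. On an interval, with unequal vision radii and a noise density bounded below, this recurrence was obtained in \cite{CSDH}. Proposition~\ref{prop:stay} does depend on reliable links, so permanent agreement is not asserted for random ones.

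\section{Conclusion}
In a convex body, under the noise and boundary assumptions of Theorem~\ref{thm:main}, lasting agreement follows from one step of the dynamics. Averaging cannot enlarge the swarm's radius about an interior point, and the noise shrinks every limit point of the averages by a factor less than one. The lower limit of the radius is therefore zero, and a swarm that has once gathered stays together.

\end{document}
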